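\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Hcone}{\mathcal{H}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\xbasis}{\bar{x}^B}
\newcommand{\rbar}{\bar{r}}
\newcommand{\tp}{\top}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{Approximate separation over all bases for reverse convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
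\maketitle

\begin{abstract}
We study how to use all bases of a polytope $P$ at once to obtain valid inequalities for a reverse convex set $P \setminus C$. Here $P \subseteq \R^n$ is a full-dimensional rational polytope with $m$ inequalities, and the open convex set $C$ is given by a separation oracle. We consider intersection cuts and cuts from two-term intersection disjunctions, generated from any basic solution inside or outside $C$. Our main algorithm either separates a given point from $P \setminus C$ or concludes that the point violates none of these cuts by more than $\delta$ times the width of $P$ in the direction of the cut. Its running time is $m^{O(\delta^{-2} \log m)}$ times a polynomial in the input length. In polynomial time, we match the best bound that any one such cut gives for a fixed objective, and we separate every point that violates a standard intersection cut by a factor of $16(n+3)$. Unless $\cl(C)$ is a rational polyhedron, these guarantees refer to the cuts of $C$ shrunk by $\epsilon$ and restricted to a box of radius $R$, at a cost polynomial in $\log(R/\epsilon)$. Conversely, $n^{\Omega(1/\delta)}$ oracle calls are necessary for small fixed $\delta$, and polynomially many calls cannot achieve a factor of $o(n/\log^2 n)$.

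\noindent \rule{0pt}{1.5em}\textbf{Keywords:} Mixed-integer nonlinear programming; reverse convex sets; intersection cuts; intersection disjunctions; separation; oracle complexity
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P \subseteq \R^n$ be a polytope defined by $m$ inequalities, and let $C \subseteq \R^n$ be an open convex set. The reverse convex set $P \setminus C$ is a relaxation of any optimization problem whose feasible points lie in $P$ and avoid $C$. When $C$ has few facets, disjunctive programming \cite{balas1979} gives a compact description of $\conv(P \setminus C)$. When $C$ is curved or has exponentially many facets, no such tool is available. Even for a ball, deciding whether $P \setminus C$ is nonempty is NP-hard \cite{freund1985}.

The usual remedy is to replace $P$ with the simplicial cone of a basis. If the apex of the cone lies in $C$, we obtain the intersection cut of Tuy \cite{tuy1964} and Balas \cite{balas1971}. Towle and Luedtke \cite{towle2019} show that an apex outside $C$ is also useful. It can yield an external intersection cut or a two-term intersection disjunction, and these can produce inequalities that no standard intersection cut produces. Thus, every basis is a potential source of cuts, whether or not it is feasible. There may be exponentially many bases, and the constructions do not indicate which ones to use. This raises the question of whether the combined strength of all bases can be obtained without enumerating them.

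Our main contribution is to show that it can, approximately and in quasi-polynomial time, {\em for an arbitrary convex set given by a separation oracle}. We assume that $P$ is rational and full-dimensional. If $\cl(C)$ is not a rational polyhedron, we compare against the cuts of a slightly smaller set, as described in Remark~\ref{rem:oracle}. The cuts we compare against include every inequality that is valid for a basis cone minus $C$, and every disjunctive cut from a two-term intersection disjunction. Our results are as follows.
\begin{itemize}
\item For a fixed linear objective, the best bound given by any one of these cuts can be matched, to any precision, in polynomial time (Theorem~\ref{thm:single}).
\item In polynomial time, we can separate every point that violates some standard intersection cut by a factor of $16(n+3)$ (Theorem~\ref{thm:factor}).
\item In time $m^{O(\delta^{-2} \log m)}$ times a polynomial, we can separate every point that violates any of these cuts by more than a $\delta$ fraction of the corresponding width of $P$ (Theorem~\ref{thm:scheme} and Corollary~\ref{cor:additive}). The exponent does not depend on the shape of $C$ or on how close the basic solutions are to its boundary.
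\item The approximations are unavoidable in the oracle model. The factor in the second result is optimal up to $O(\log^2 n)$, and the third task requires $n^{\Omega(1/\delta)}$ oracle calls for small fixed $\delta$ (Theorem~\ref{thm:lower}).
\end{itemize}

Our algorithms do not identify a basis. The inequalities they return are valid for $P \setminus C$, but need not be tableau cuts. We show that each cut under consideration is certified by a low-degree polynomial identity in which no basis appears. This identity is bilinear in the cut and a tuple of interior points of $C$. We search for the interior points with the ellipsoid method, using the dual solution of each failed attempt to narrow the search. The search succeeds whenever some cut is violated by a polynomial factor. Taking powers then turns a small violation into one of this size.

The remainder of this section discusses related work and examples. Section~\ref{sec:review} reviews cuts from a basis and specifies the oracle model. Section~\ref{sec:certificates} introduces the certificates and treats a fixed objective. Section~\ref{sec:separation} contains the two separation algorithms, and Section~\ref{sec:lower} contains the lower bounds.

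\subsection{Related literature}\label{subsec:lit}

When $C$ is a split, the role of the bases is well understood. Nemhauser and Wolsey \cite{nemhauser1990} relate split cuts to Gomory mixed-integer cuts. Balas and Perregaard \cite{balas2003} and Andersen, Cornu\'ejols, and Li \cite{andersen2005} show that the intersection cuts from all bases describe the hull of a split disjunction. A single cut-generating linear program (CGLP) therefore separates over all bases. More generally, the CGLP dominates all intersection cuts of a polyhedral set $C$; see Balas and Kis \cite{balas2016} for a comparison. Its size is proportional to the number of facets of $C$. We are not aware of an earlier method with a guarantee against all bases that avoids enumeration for a general convex set in variable dimension.

Several authors strengthen the cut from a given basis. Glover \cite{glover1974} and Bienstock, Chen, and Mu\~noz \cite{bienstock2020} use recession directions of $C$, as do Towle and Luedtke \cite{towle2019} for an apex outside $C$. Balas and Margot \cite{balas2013} add further constraints of $P$ to the cone. Concerning the full set $P \setminus C$, Hillestad and Jacobsen \cite{hillestad1980} prove that its convex hull is a polytope, and Hildebrand and G\"o{\ss} \cite{hildebrand2024} study its integer points in fixed dimension.

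The form of our guarantee follows Bienstock and Zuckerberg \cite{bienstock2006}. For covering problems, they construct a valid relaxation that is nearly as strong as a Chv\'atal--Gomory closure without computing the closure itself. Measuring violation by a multiplicative factor is standard (e.g., Goemans \cite{goemans1995}).

We use several known tools. Products of slack functions underlie the theorem of Handelman \cite{handelman1988} and the hierarchy of Sherali and Adams \cite{sherali1990}. Our certificates are built from the barycentric coordinates of Wachspress \cite{wachspress1975} and Warren \cite{warren1996}. Selvi et al.\ \cite{selvi2022} bound convex maximization problems with linear decision rules, and Tawarmalani \cite{tawarmalani2024} builds relaxation hierarchies from rational barycentric coordinates. These two works are the closest antecedents of Section~\ref{sec:certificates}. We run the ellipsoid method \cite{gls1988} with incomplete separation routines, as in Carr et al.\ \cite{carr2000}. Our use of a failed attempt to rescale the problem resembles the method of Chubanov \cite{chubanov2015}. The lower bound hides a random subset from the algorithm, a device familiar from submodular optimization (e.g., Svitkina and Fleischer \cite{svitkina2011}).

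\subsection{Motivating examples}\label{subsec:examples}

In many applications, separating a point from $C$ is easy even though $C$ has no short linear description. In concave minimization, $C$ is the set of points whose objective value is worse than that of an incumbent, and a supergradient provides a separating hyperplane. A difference of convex constraint $f_1(x) \leq f_2(x)$ can be written as $f_1(x) \leq y \leq f_2(x)$. This excludes the convex set $\{(x,y) \colon f_2(x) < y\}$, from which we separate with a subgradient of $f_2$. In linear bilevel programming, the pairs in which the follower's decision is strictly suboptimal lie in a convex set defined by the follower's value function. This set can have exponentially many facets, but separation requires only one linear program. We refer to \cite{towle2019} for more on these models.

\section{Review of cuts from a basis}\label{sec:review}

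We describe $P$ by its slack functions.
\begin{assumption}\label{ass:p}
The set $P = \{x \in \R^n \colon s_i(x) \geq 0,\ i = 1, \ldots, m\}$ is bounded and has nonempty interior. The $s_i$ are nonconstant rational affine functions with $\sum_{i=1}^m s_i \equiv 1$.
\end{assumption}
The last condition is a normalization. Because $P$ is bounded, some positive combination of the slacks is constant, and we can find one by linear programming. By Farkas' lemma, an affine function that is nonnegative on $P$ is a nonnegative combination of the $s_i$. If the function is positive on $P$, all $m$ coefficients can be chosen positive.

A basis $B$ is the complement of a set $N$ of $n$ indices whose slacks have linearly independent gradients. Its cone is $P^B = \{x \colon s_j(x) \geq 0,\ j \in N\}$. The apex $\xbasis$ and the extreme rays $\rbar^j$ of $P^B$ satisfy $x = \xbasis + \sum_{j \in N} s_j(x) \rbar^j$ for all $x \in \R^n$. We do not require $\xbasis \in P$. Let $\alpha_j$ and $\beta_j$ be the infimum and supremum of $\{\lambda \geq 0 \colon \xbasis + \lambda \rbar^j \in C\}$, and interpret division by $\pm\infty$ as zero. If $\xbasis \in C$, the {\em standard intersection cut}
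\begin{align}
\sum_{j \in N} \frac{s_j(x)}{\beta_j} \geq 1 \label{eq:standard}
\end{align}
is valid for $P^B \setminus C$. Suppose instead that $\xbasis \notin \cl(C)$ and that each extreme ray that misses $C$ is a recession direction of $C$. Then \cite[Theorem~1]{towle2019} states that $P^B \setminus C$ satisfies the {\em intersection disjunction}
\begin{align}
\sum_{j \in N} \frac{s_j(x)}{\alpha_j} \leq 1 \quad \textrm{or} \quad \sum_{j \in N} \frac{s_j(x)}{\beta_j} \geq 1. \label{eq:disjunction}
\end{align}

The following definition covers the cuts obtained from both constructions.
\begin{definition}\label{def:order}
Let $t \geq 0$ be an integer, and let $\sigma$ be an affine function that is nonnegative on $P$. The inequality $\sigma(x) \geq 1$ is a {\em cut of order $t$ for $C$} if it is valid for $P' \setminus C$, where $P' \supseteq P$ is some polytope defined by $n + 1 + t$ inequalities.
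\end{definition}
The data of $\sigma$ and $P'$ may be irrational. Every inequality $a^\tp x \geq a_0$ that is not valid for $P$ can be written as $\sigma(x) \geq 1$ with $\min_P \sigma = 0$. In this form, $1/\max_P \sigma$ is the depth of the cut relative to the width of $P$.

\begin{proposition}\label{prop:order}
Let $B$ be a basis, and let $\sigma$ be affine and nonnegative on $P$.
\begin{enumerate}
\item[(i)] If $\sigma(x) \geq 1$ is valid for $P^B \setminus C$, then it is a cut of order $0$.
\item[(ii)] Let $\ell_1, \ldots, \ell_t$ be affine functions such that every $x \in P^B \setminus C$ satisfies $\ell_k(x) \leq 0$ for some $k$. If $\sigma(x) \geq 1$ is valid for each set $\{x \in P \colon \ell_k(x) \leq 0\}$, then it is a cut of order $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
The simplex $\Delta^B = \{x \in P^B \colon \sum_{j \in N} s_j(x) \leq 1\}$ contains $P$, which proves (i). For (ii), there exist $\mu_k \geq 0$ such that $\sigma - 1 + \mu_k \ell_k \geq 0$ on $P$. This follows from linear programming duality if the $k$th term is nonempty, and from the compactness of $P$ otherwise. Let $P'$ be the intersection of $\Delta^B$ with these $t$ inequalities. If $x \in P' \setminus C$, then $\ell_k(x) \leq 0$ for some $k$, so $\sigma(x) \geq 1$.
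\end{proof}
In particular, \eqref{eq:standard} and every strengthening of it that is valid for $P^B \setminus C$ have order $0$. External intersection cuts and all CGLP cuts from \eqref{eq:disjunction} have order $2$. A cut of order $t$ is also a cut of every larger order.

\begin{example}\label{ex:square}
Let $P = [-1,1]^2$ and $C = \{x \colon \|x\|_2 < 3/2\}$, and put $\beta = 1 + \sqrt{5}/2$. The vertices $(-1,-1)$ and $(1,1)$ give the cuts $(2 + x_1 + x_2)/\beta \geq 1$ and $(2 - x_1 - x_2)/\beta \geq 1$. No standard intersection cut removes all of $P$. These two do so together, because their left-hand sides sum to $4/\beta < 1.9$.
\end{example}

We next specify how $C$ is accessed. Let $K \subseteq \R^{n+1}$ be the closed conic hull of $C \times \{1\}$.
\begin{assumption}\label{ass:oracle}
There are an open convex set $C' \subseteq C$, a known integer $\varphi$, and an oracle with the following behavior. Given a rational $U \in \R^{n+1}$, it either confirms that $U \in K$ or returns a linear function $f$ of encoding length at most $\varphi$ such that $f(U) < 0$ and $f \geq 0$ on $C' \times \{1\}$.
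\end{assumption}
Our algorithms return inequalities valid for $P \setminus C$, and we compare them with the cuts for $C'$. Assumptions \ref{ass:p} and~\ref{ass:oracle} hold throughout. The {\em input length} is $\varphi$ plus the encoding length of $P$ and of any other given data.

\begin{remark}\label{rem:oracle}
If $\cl(C)$ is a rational polyhedron whose defining inequalities can be separated, we take $C' = C$. (A direction is tested by querying a sufficiently distant point.) For a general set, suppose we have a routine that, given $u$ and $\gamma > 0$, either confirms $u \in \cl(C)$ or returns $a$ with $\|a\|_\infty = 1$ and $a^\tp w \leq a^\tp u + \gamma$ for all $w \in C$ with $\|w\|_\infty \leq R + 1$. For $\epsilon \in (0,1)$, let $C'$ consist of the points of $(-R,R)^n$ at distance more than $\epsilon$ from the complement of $C$. We first check the homogenized box constraints and then call the routine with $\gamma = \epsilon/2$. A returned hyperplane separates $u$ from $C'$ with margin $\epsilon/2$, so it can be rounded. This gives Assumption~\ref{ass:oracle} with $\varphi = O(n \log(nR/\epsilon))$. For an integer $R$ of polynomial encoding length, the box contains every simplex $\Delta^B$, so it does not affect the order of the cuts in Proposition~\ref{prop:order}.
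\end{remark}

We use the ellipsoid method in the following well-known form.
\begin{lemma}\label{lem:ellipsoid}
Consider a procedure that, given a rational $y \in \R^d$, either accepts $y$ or returns a linear inequality of encoding length at most $\psi$ that $y$ violates. With a number of steps and calls polynomial in $d$ and $\psi$, we can find either an accepted point or an infeasible system of returned inequalities.
\end{lemma}
\begin{proof}
By \cite[Theorem~6.4.1]{gls1988}, there is an oracle-polynomial algorithm that decides whether a polyhedron of facet complexity at most $\psi$, given by a strong separation oracle, is empty. Run it with the procedure as its oracle, and stop if a point is accepted. If no point is accepted, all answers are correct for the empty polyhedron, so the algorithm reports emptiness. The answers are also correct for the polyhedron defined by the returned inequalities, which must therefore be empty.
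\end{proof}

\textbf{Notation.} Let $\Khat$ be the polyhedral cone defined by all inequalities $f(U) \geq 0$ of encoding length at most $\varphi$ that hold on $C' \times \{1\}$. Because $C'$ is open, $C' \times \{1\} \subseteq \interior(\Khat)$. We write $X = (x,1)$. Let $\Mset_d$ be the set of multisets of size $d$ from $\{1, \ldots, m\}$, and let $s^I = \prod_{i \in I} s_i$. Let $\Hcone_d$ be the cone of polynomials generated by $\{s^I \colon I \in \Mset_d\}$. Then $\Hcone_d \Hcone_e \subseteq \Hcone_{d+e}$, and Assumption~\ref{ass:p} gives $\Hcone_d \subseteq \Hcone_{d+1}$. For a tuple $V = (V_I)_{I \in \Mset_d}$ of scalars or vectors, we write $V(x) = \sum_I s^I(x) V_I$.

\section{Certificates and the best single cut}\label{sec:certificates}

Theorem~\ref{thm:single} states that for a fixed objective, we can do as well as the best cut of a given order.
\begin{theorem}\label{thm:single}
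Let $c \in \R^n$ and $\zeta \in \R$ be rational, and let $t \geq 0$. In time $m^{O(t+1)}$ times a polynomial in the input length, we can reach one of the following conclusions:
\begin{enumerate}
\item[(a)] $c^\tp x \geq \zeta$ is valid for $P \setminus C$;
\item[(b)] $\min\{c^\tp x \colon x \in P,\ \sigma(x) \geq 1\} \leq \zeta$ for every cut $\sigma(x) \geq 1$ of order $t$ for $C'$.
\end{enumerate}
\end{theorem}
For instance, take $t = 2$ and apply binary search to $\zeta$. In polynomial time, we match the best disjunctive bound that \eqref{eq:disjunction} gives for $C'$ over all bases, to any prescribed number of bits.

Before the proof, we develop a way to certify a cut that does not refer to a basis.
\begin{definition}\label{def:certificate}
Let $e \geq 1$, let $g \in \Hcone_e$, and let $\Gamma \subseteq \R^{n+1}$ be a convex cone. A {\em certificate of degree $d$ for $g$ over $\Gamma$} is a pair of tuples $V \in \interior(\Gamma)^{\Mset_d}$ and $H \in \Gamma^{\Mset_{d+e}}$ such that, for some polynomial $D$,
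\begin{align}
(1 - g(x)) V(x) + H(x) = D(x) X \qquad \forall x \in \R^n. \label{eq:certificate}
\end{align}
\end{definition}
The degree of $D$ is necessarily less than $d + e$. The identity \eqref{eq:certificate} is linear in $(V,H,D)$ for fixed $g$, and it is linear in $(g,H,D)$ for fixed $V$.

\begin{example}\label{ex:standard}
Let $\sigma$ be the left-hand side of \eqref{eq:standard}. Then
\begin{align}
(1 - \sigma(x)) (\xbasis, 1) + \sum_{j \in N} s_j(x) \Big( \rbar^j + \frac{\xbasis}{\beta_j}, \frac{1}{\beta_j} \Big) = X. \label{eq:standard-certificate}
\end{align}
This is a certificate of degree $0$ over $K$, in which $V$ is the basic solution.
\end{example}

\begin{lemma}\label{lem:rules}
Suppose $g \in \Hcone_e$ has a certificate of degree $d$ over $\Gamma$.
\begin{enumerate}
\item[(i)] If $\Gamma = K$, then $g(x) \geq 1$ for all $x \in P \setminus C$.
\item[(ii)] If $1 - g = \lambda(1 - g') + h$ with $\lambda > 0$ and $g', h \in \Hcone_e$, then $g'$ has a certificate of degree $d$ over $\Gamma$.
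\item[(iii)] For every integer $p \geq 1$, the power $g^p \in \Hcone_{ep}$ has a certificate of degree $d$ over $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $x \in P \setminus C$. Because $C$ is open and convex, there is a nonzero linear function $f$ with $f(X) = 0$ and $f \geq 0$ on $K$. The numbers $s^I(x)$ are nonnegative and not all zero, so $f(V(x)) > 0$ and $f(H(x)) \geq 0$. Applying $f$ to \eqref{eq:certificate} gives $1 - g(x) \leq 0$.

For (ii), replace $V(x)$ with $\lambda V(x)$ and $H(x)$ with $H(x) + h(x)V(x)$. For (iii), multiply \eqref{eq:certificate} by $1 + g + \cdots + g^{p-1} \in \Hcone_{e(p-1)}$.
\end{proof}

The next lemma is the linear precision property of Wachspress coordinates \cite{wachspress1975,warren1996}. We include the known proof by polarity.
\begin{lemma}\label{lem:wachspress}
Let $\Pi = \{x \colon h_i(x) \geq 0,\ i = 0, \ldots, k\}$ be a full-dimensional polytope, where the $h_i$ are affine. Suppose that $T(u) = \{i \colon h_i(u) = 0\}$ has exactly $n$ elements for each vertex $u$. Then there are constants $c_u > 0$ such that
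\begin{align}
\sum_{u} c_u \Big( \prod_{i \notin T(u)} h_i(x) \Big) (u - x) = 0 \qquad \forall x \in \R^n. \label{eq:wachspress}
\end{align}
\end{lemma}
\begin{proof}
Write $h_i(x) = b_i - a_i^\tp x$, and let $c_u = |\det(a_i \colon i \in T(u))|$. Fix $x \in \interior(\Pi)$. The polar of $\Pi - x$ has one facet for each vertex $u$. This facet is the simplex with vertices $a_i/h_i(x)$, $i \in T(u)$, and it lies in the hyperplane $\{y \colon y^\tp(u - x) = 1\}$. Its convex hull with the origin has volume $c_u / (n! \prod_{i \in T(u)} h_i(x))$. The area of the facet times its outer unit normal equals $n$ times this volume times $u - x$. The area-weighted normals of a polytope sum to zero. Multiplying this relation by $(n-1)! \prod_{i=0}^k h_i(x)$ gives \eqref{eq:wachspress} on $\interior(\Pi)$. A polynomial identity that holds on an open set holds everywhere.
\end{proof}

Proposition~\ref{prop:complete} shows that every cut of order $t$ has a certificate after an arbitrarily small weakening.
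\begin{proposition}\label{prop:complete}
Let $\sigma(x) \geq 1$ be a cut of order $t$ for $C'$. Let $\tau > 0$ satisfy $\min_P \sigma + \tau < 1$. Then $\sigma + \tau \in \Hcone_1$ has a certificate of degree $t + 1$ over $\Khat$.
\end{proposition}
\begin{proof}
Let $P' = \{x \colon h_i(x) \geq 0,\ i = 1, \ldots, n+1+t\}$ be as in Definition~\ref{def:order}. Put $h_0 = 1 - \sigma - \tau$ and $\Pi = \{x \in P' \colon h_0(x) \geq 0\}$. Then $\Pi$ is a compact subset of the open set $C'$. It is full-dimensional, because $h_0$ is positive somewhere on $P$.

Add a small positive constant to each of $h_1, \ldots, h_{n+1+t}$. These functions become positive on $P$, and $\Pi$ remains a polytope contained in $C'$. We choose the constants generically, so that no $n + 1$ of the functions $h_0, \ldots, h_{n+1+t}$ have a common zero. This is possible because the gradients of any $n+1$ of them are dependent and $h_0 \not\equiv 0$, so a common zero is either impossible or imposes a nontrivial linear equation on the constants.

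Lemma~\ref{lem:wachspress} now applies. Let $\omega_u = c_u \prod_{i \notin T(u)} h_i$, which is a product of $t + 2$ affine functions, and let $D = \sum_u \omega_u$. By \eqref{eq:wachspress},
\begin{align*}
D(x) X = h_0(x) \sum_{u \colon h_0(u) > 0} \frac{\omega_u(x)}{h_0(x)} (u,1) + \sum_{u \colon h_0(u) = 0} \omega_u(x) (u,1).
\end{align*}
Call the two sums $V(x)$ and $H(x)$. Each $(u,1)$ lies in $\interior(\Khat)$. In the second sum, $\omega_u \in \Hcone_{t+2}$. The first sum is nonempty, and each $\omega_u/h_0$ in it is a product of $t + 1$ affine functions that are positive on $P$. Such a product is a combination of the $s^I$, $I \in \Mset_{t+1}$, in which every coefficient is positive. Thus $V_I \in \interior(\Khat)$ for all $I \in \Mset_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\zeta_0 = \min_P c^\tp x$. If $\zeta \leq \zeta_0$, then (a) holds. Otherwise, let $g(x) = (c^\tp x - \zeta_0)/(\zeta - \zeta_0) \in \Hcone_1$, and let $d = t + 1$. Apply Lemma~\ref{lem:ellipsoid} to the unknowns $(V,H,D)$. The procedure first checks the linear equations \eqref{eq:certificate}. It then submits to the oracle every $H_I$ and every $V_I \pm \mathbf{e}_k$, where $\mathbf{e}_k$ ranges over the unit coordinate vectors. An accepted point is a certificate for $g$ over $K$, so (a) holds by Lemma~\ref{lem:rules}(i).

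Suppose instead that we obtain an infeasible system. Then $g$ has no certificate of degree $d$ over $\Khat$, because a large multiple of one would satisfy every returned inequality. We show that (b) holds. If a cut $\sigma(x) \geq 1$ contradicts (b), then $\sigma < 1$ on the nonempty compact set $\{x \in P \colon g(x) \leq 1\}$. For a small $\tau > 0$, the function $1 - \sigma - \tau - \tau(1 - g)$ is positive on this set. By Farkas' lemma, $1 - (\sigma + \tau) = \lambda(1 - g) + h$ for some $\lambda \geq \tau$ and $h \in \Hcone_1$. Proposition~\ref{prop:complete} and Lemma~\ref{lem:rules}(ii) then give a certificate for $g$ over $\Khat$, a contradiction.
\end{proof}

\section{Separation over all bases}\label{sec:separation}

As Example~\ref{ex:square} shows, cuts from different bases can be stronger together than any one of them is alone. To capture their combined strength, we must separate a given point. Both $g$ and $V$ in \eqref{eq:certificate} are then unknown, and the problem is no longer convex. In Section~\ref{subsec:search}, we solve it up to a polynomial factor. In Section~\ref{subsec:scheme}, we reduce the error to any prescribed level.

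\subsection{Separation within a polynomial factor}\label{subsec:search}

\begin{theorem}\label{thm:factor}
Let $\xhat \in P$ be rational. In time polynomial in the input length, we can either find an inequality that is valid for $P \setminus C$ and violated by $\xhat$, or conclude that the standard intersection cut for $C'$ from every basis $B$ with $\xbasis \in C'$ satisfies
\begin{align*}
\sum_{j \in N} \frac{s_j(\xhat)}{\beta_j} > \frac{1}{16(n+3)}.
\end{align*}
\end{theorem}

We first prove a more general statement about polynomial inequalities, which we also need in Section~\ref{subsec:scheme}. For a degree $d \geq 0$, define
\begin{align}
\nu = (n+1) |\Mset_d|, \qquad \eta = \frac{1}{8(\nu + 2)}. \label{eq:eta}
\end{align}
Thus, the tuples $V$ form the space $\R^\nu$.

\begin{proposition}\label{prop:search}
Let $d \geq 0$ and $e \geq 1$. Let $z \in \R^{\Mset_e}$ be a positive rational vector with $\sum_J z_J \leq 2$. In time polynomial in $m^{d+e}$ and the input length, we can do one of the following:
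\begin{enumerate}
\item[(a)] find $g \in \frac{1}{8}\mathbb{Z}_+^{\Mset_e}$ such that $g^\tp z < 1$ and $g(x) \geq 1$ on $P \setminus C$;
\item[(b)] conclude that $g^\tp z > \eta$ for every $g \in \R_+^{\Mset_e}$ such that $g(x)$ has a certificate of degree $d$ over $\Khat$.
\end{enumerate}
\end{proposition}
\begin{proof}
We describe an algorithm that always stops in polynomial time and that achieves (a) whenever the statement in (b) is false.

Suppose some $g^*$ contradicts (b). Round its entries up to multiples of $\eta/2$. By Lemma~\ref{lem:rules}(ii), it still has a certificate over $\Khat$. Now $(g^*)^\tp z \leq 2\eta$, and $g^*$ has polynomial encoding length because $z$ is positive. Let $\mathcal{K} = \Khat^{\Mset_d} \subseteq \R^\nu$. Consider the linear system in $(V,H,D)$ that consists of \eqref{eq:certificate} with $g = g^*$, the constraints $H_I \in \Khat$, and the constraints $V \pm \nu \mathbf{e}_k \in \mathcal{K}$ for $k = 1, \ldots, \nu$. A large multiple of a certificate is a solution. Each constraint has polynomial encoding length, so there is a solution $(V^*,H^*,D^*)$ of polynomial encoding length \cite[Theorem~10.2]{schrijver1986}. The Euclidean unit ball $\mathcal{B}$ centered at $V^*$ is contained in $\mathcal{K}$. It is also contained in a ball about the origin whose radius has polynomial encoding length and can be computed in advance.

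We search for $\mathcal{B}$ with the shallow-cut ellipsoid method \cite[Section~3.3]{gls1988}. For an ellipsoid $E$ with center $Q$ and a linear function $F$, let $|F|_E = \max_{V \in E} F(V - Q)$. In each iteration, the method presents a rational ellipsoid $E \supseteq \mathcal{B}$ and requires a nonzero linear function $G$ such that
\begin{align}
G(V - Q) \leq \frac{|G|_E}{\nu + 1} \qquad \forall V \in \mathcal{B}. \label{eq:shallow}
\end{align}
If it always receives one, then in polynomial time it produces an ellipsoid that contains $\mathcal{B}$ and has smaller volume than a unit ball, which is impossible. Note that if $F \geq 0$ on $\mathcal{K}$ and
\begin{align}
F(Q) < \frac{|F|_E}{\nu + 1}, \label{eq:test}
\end{align}
then $G = -F$ is nonzero and satisfies \eqref{eq:shallow}. An iteration has three steps.

{\em Step 1.} Submit every vector $Q_I \pm \mathbf{e}_k/(\nu + 1)$ to the oracle. If one is rejected, we obtain a linear function $F \geq 0$ on $\mathcal{K}$ with $F(Q) < \|F\|_2/(\nu + 1)$. Because $E$ contains a unit ball, $\|F\|_2 \leq |F|_E$. Thus \eqref{eq:test} holds, and we return $G = -F$. If all are accepted, then $Q_I \in \interior(K)$ for all $I$, and we continue.

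{\em Step 2.} Use Lemma~\ref{lem:ellipsoid} and the oracle to search for $(g,H,D)$ such that
\begin{align}
(1 - g(x)) Q(x) + H(x) = D(x) X, \qquad g \geq 0, \qquad g^\tp z \leq 1/2, \qquad H \in K^{\Mset_{d+e}}. \label{eq:cgp}
\end{align}
If we find a solution, then $g(x) \geq 1$ on $P \setminus C$ by Lemma~\ref{lem:rules}(i). Rounding $g$ up to multiples of $1/8$ preserves this property and gives $g^\tp z \leq 3/4$. We stop with (a).

{\em Step 3.} Otherwise, \eqref{eq:cgp} is infeasible when its last constraint is replaced with a list of inequalities returned by the oracle. These inequalities are valid for $\Khat$. By Farkas' lemma, we can compute a scalar $\mu \geq 0$ and a linear function $\Lambda$, defined on the polynomial maps $\R^n \rightarrow \R^{n+1}$ of degree at most $d + e$, such that
\begin{subequations}
\begin{alignat}{2}
\Lambda(D(x) X) &= 0 \qquad && \textrm{for all $D$ of degree less than $d + e$} \label{eq:dual-1} \\
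\Lambda(s^I(x) U) &\geq 0 && \forall I \in \Mset_{d+e},\ U \in \Khat \label{eq:dual-2} \\
\Lambda(s^J(x) Q(x)) &\leq \mu z_J \qquad && \forall J \in \Mset_e \label{eq:dual-3} \\
\Lambda(Q(x)) &> \mu/2. && \label{eq:dual-4}
\end{alignat}
\end{subequations}
Define linear functions on $\R^\nu$ by $F_J(V) = \Lambda(s^J(x) V(x))$ for $J \in \Mset_e$, and $\Phi(V) = \Lambda(V(x))$. By \eqref{eq:dual-2} and $1 \in \Hcone_e$, all of them are nonnegative on $\mathcal{K}$. If some $F_J$ satisfies \eqref{eq:test}, we return $G = -F_J$. Otherwise, we return $G = \Phi$, which is nonzero by \eqref{eq:dual-4}.

It remains to verify \eqref{eq:shallow} in the last case. Because $V^* \in E$ and no $F_J$ satisfies \eqref{eq:test},
\begin{align*}
F_J(V^*) \leq F_J(Q) + |F_J|_E \leq (\nu + 2) F_J(Q) \leq (\nu + 2) \mu z_J \qquad \forall J \in \Mset_e,
\end{align*}
where the last step is \eqref{eq:dual-3}. We apply $\Lambda$ to the identity \eqref{eq:certificate} for $g^*$. By \eqref{eq:dual-1} and \eqref{eq:dual-2},
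\begin{align*}
\Phi(V^*) \leq \sum_{J \in \Mset_e} g^*_J F_J(V^*) \leq 2\eta(\nu + 2)\mu = \mu/4.
\end{align*}
For $V \in \mathcal{B}$, the point $2V^* - V$ also lies in $\mathcal{B} \subseteq \mathcal{K}$. Hence $\Phi(V) \leq 2\Phi(V^*) \leq \mu/2 < \Phi(Q)$, which gives \eqref{eq:shallow}.

The three steps do not use $g^*$ or $V^*$, and each iteration takes polynomial time. If the statement in (b) is false, the algorithm must stop in Step~2. If it is true, any nonzero $G$ is a valid cut for the empty set, so the same time bound applies. We conclude (b) once the volume of $E$ falls below that of a unit ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Let $d = 0$ and $e = 1$, so that $\eta = 1/(8(n+3))$. Consider a basis with $\xbasis \in C'$, and let $\hat\beta_j = \sup\{\lambda \geq 0 \colon (\xbasis + \lambda \rbar^j, 1) \in \Khat\}$. Then $\hat\beta_j \geq \beta_j > 0$. Each $\hat\beta_j$ is either infinite or a rational number of polynomial encoding length. We can therefore compute an integer $A \geq 1$ of polynomial encoding length such that $1/\hat\beta_j \leq A$ for all such bases and all $j \in N$.

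Apply Proposition~\ref{prop:search} with $z_i = s_i(\xhat) + \eta/(2mA)$. In case (a), the linear inequality $g(x) \geq 1$ is valid for $P \setminus C$, and $g(\xhat) \leq g^\tp z < 1$. Suppose (b) holds. With $\hat\beta_j$ in place of $\beta_j$, the identity \eqref{eq:standard-certificate} is a certificate of degree $0$ over $\Khat$. Thus,
\begin{align*}
\eta < \sum_{j \in N} \frac{z_j}{\hat\beta_j} \leq \sum_{j \in N} \frac{s_j(\xhat)}{\beta_j} + \frac{\eta}{2},
\end{align*}
which is the desired conclusion.
\end{proof}

\subsection{An approximation scheme for cuts of order \texorpdfstring{$t$}{t}}\label{subsec:scheme}

We now state our main result.
\begin{theorem}\label{thm:scheme}
Let $t \geq 0$ and $M \geq 1$ be integers, and let $\rho \in (0,1)$ and $\xhat \in P$ be rational. In time
\begin{align*}
m^{O((t+1) M \rho^{-2} \log m)}
\end{align*}
times a polynomial in the input length, we can either find an inequality that is valid for $P \setminus C$ and violated by $\xhat$, or conclude that $\sigma(\xhat) \geq 1 - \rho$ for every cut $\sigma(x) \geq 1$ of order $t$ for $C'$ with $\max_P \sigma \leq M$.
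\end{theorem}

If $\xhat \in \conv(P \setminus C)$, then $\xhat$ is the mean of a probability distribution on $P \setminus C$. We search for the moments of such a distribution. For an integer $p \geq 1$, consider the linear functions $L$ on the polynomials of degree at most $2p$ that satisfy
\begin{subequations}\label{eq:moments}
\begin{align}
L(1) &= 1, \qquad L(s^I) \geq 0 \quad \forall I \in \Mset_{2p} \label{eq:moments-1} \\
L(x_i) &= \xhat_i \qquad i = 1, \ldots, n. \label{eq:moments-2}
\end{align}
\end{subequations}
Such an $L$ is nonnegative on $\Hcone_{2p}$, although it need not be an expectation. We need one lemma before proving Theorem~\ref{thm:scheme}. It states that if $\xhat$ violates an inequality $v(x) \geq b$ slightly, then a reweighting of $L$ violates a power of an equivalent inequality by an exponential factor.

\begin{lemma}\label{lem:amplify}
Let $L$ satisfy \eqref{eq:moments}. Let $v$ be an affine function with $0 \leq v \leq 1$ on $P$. Let $b \in (0,1]$ and $\rho \in (0,1)$, and suppose $v(\xhat) \leq (1 - \rho/2) b$. Define
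\begin{align*}
\theta = \frac{\rho}{8}, \qquad W = (1 - \theta v)^p, \qquad G = \Big( \frac{1 + \theta v}{1 + \theta b} \Big)^p.
\end{align*}
Then $W, G \in \Hcone_p$, $L(W) \geq 2^{-p}$, and $L(WG) \leq \exp(-p b \rho^2/32)\, L(W)$.
\end{lemma}
\begin{proof}
The functions $v$, $1 - v$, and $1 \pm \theta v$ lie in $\Hcone_1$, so $W, G \in \Hcone_p$. We also have
\begin{align*}
1 - (1 - \theta^2 v^2)^p = \theta^2 v^2 \sum_{j=0}^{p-1} (1 - \theta v)^j (1 + \theta v)^j \in \Hcone_{2p}.
\end{align*}
Therefore, $L(WG) \leq (1 + \theta b)^{-p}$.

Next, let $\pi_j = \binom{p}{j} L(v^j (1 - v)^{p-j})$ for $j = 0, \ldots, p$. These numbers are nonnegative, they sum to one, and $\sum_j j \pi_j = p L(v) = p\, v(\xhat)$. We write $1 - \theta v = (1 - v) + (1 - \theta) v$ and apply Jensen's inequality to the distribution $\pi$:
\begin{align*}
L(W) = \sum_{j=0}^{p} \pi_j (1 - \theta)^j \geq (1 - \theta)^{p\, v(\xhat)} \geq 2^{-p}.
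\end{align*}
Finally, $\ln(1 + \theta b) \geq \theta b (1 - \theta)$ and $\ln(1 - \theta) \geq -\theta(1 + \theta)$. Hence,
\begin{align*}
\ln(1 + \theta b) + v(\xhat) \ln(1 - \theta) \geq \theta b \big[ (1 - \theta) - (1 - \rho/2)(1 + \theta) \big] \geq \theta b \Big( \frac{\rho}{2} - 2\theta \Big) = \frac{b \rho^2}{32}.
\end{align*}
Combining this with the bounds on $L(WG)$ and $L(W)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Let $d = t + 1$, and define $\nu$ and $\eta$ by \eqref{eq:eta}. Because $n + 1 \leq m$, we have $\nu \leq m^{t+2}$. Thus, we can choose an integer
\begin{align}
p > 64 M \rho^{-2} \ln(4/\eta) \label{eq:p}
\end{align}
with $p = O((t+1) M \rho^{-2} \log m)$. Compute a rational point $x^\circ \in \interior(P)$, and let
\begin{align*}
\gamma = \min_i s_i(x^\circ) \in (0,1), \qquad \xi = \frac{\eta}{2} \Big( \frac{\gamma}{2} \Big)^p.
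\end{align*}

We represent $L$ by its values on the monomials of degree at most $2p$, and we apply Lemma~\ref{lem:ellipsoid} to the following procedure. If $L$ violates \eqref{eq:moments}, return a violated constraint. Otherwise, for each $I \in \Mset_p$ with $L(s^I) \geq \xi$, apply Proposition~\ref{prop:search} with $e = p$ and
\begin{align}
z_J = \frac{L(s^I s^J)}{L(s^I)} + \xi\, s^J(x^\circ) \qquad \forall J \in \Mset_p. \label{eq:z}
\end{align}
This vector is positive. Its entries sum to at most $2$, because expanding $1 = (\sum_i s_i)^p$ shows that $1 - \sum_J s^J \in \Hcone_p$. If some call finds a vector $g$, return the inequality
\begin{align}
\sum_{J \in \Mset_p} g_J L(s^I s^J) \geq L(s^I). \label{eq:lifted}
\end{align}
It is violated because $g^\tp z < 1$. Each $g_J$ is a multiple of $1/8$ that is less than $1/(\xi \gamma^p)$, so the encoding length of \eqref{eq:lifted} is bounded independently of $L$ and $\xhat$. If no call finds a vector, accept $L$. The total running time is polynomial in $m^{2p + d}$ and the input length, as required.

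First, suppose Lemma~\ref{lem:ellipsoid} produces an infeasible system. For every $x \in P \setminus C$, evaluation at $x$ is a linear function $L$ that satisfies \eqref{eq:moments-1} and all inequalities \eqref{eq:lifted}. These constraints are incompatible with \eqref{eq:moments-2}. By Farkas' lemma, we can compute a combination of them of the form $\sum_i a_i L(x_i) \geq a_0$ with $a^\tp \xhat < a_0$. Then $a^\tp x \geq a_0$ is valid for $P \setminus C$ and violated by $\xhat$. (If $a = 0$, it proves that $P \setminus C$ is empty.)

Next, suppose some $L$ is accepted. Assume for contradiction that a cut of order $t$ for $C'$ satisfies $\max_P \sigma \leq M$ and $\sigma(\xhat) < 1 - \rho$. By Proposition~\ref{prop:complete}, $\sigma' = \sigma + \rho/2$ has a certificate of degree $d$ over $\Khat$. Let $b = 1/(2M)$ and $v = b\sigma'$. Then $0 \leq v \leq 1$ on $P$ and $v(\xhat) \leq (1 - \rho/2) b$. Define $\theta$, $W$, and $G$ as in Lemma~\ref{lem:amplify}. We have
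\begin{align*}
1 - \sigma' = \frac{1 + \theta b}{\theta b} \Big( 1 - \frac{1 + \theta v}{1 + \theta b} \Big).
\end{align*}
By parts (ii) and (iii) of Lemma~\ref{lem:rules}, $G$ has a certificate of degree $d$ over $\Khat$.

Consider $I \in \Mset_p$ with $L(s^I) \geq \xi$. Because $L$ was accepted, Proposition~\ref{prop:search}(b) holds for the vector \eqref{eq:z}. Applied to the coefficients of $G$, it gives $L(s^I G)/L(s^I) + \xi G(x^\circ) > \eta$. Since $G(x^\circ) \leq 2^p$, we have $\xi G(x^\circ) \leq \eta/2$. It follows that
\begin{align}
L(s^I G) \geq \frac{\eta}{2} \big( L(s^I) - \xi \big). \label{eq:conditional}
\end{align}
Inequality \eqref{eq:conditional} also holds if $L(s^I) < \xi$, because its left-hand side is nonnegative.

Write $W = \sum_{I \in \Mset_p} w_I s^I$ with $w \geq 0$. From $W(x^\circ) \leq 1$, we obtain $\sum_I w_I \leq \gamma^{-p}$. Thus $\xi \sum_I w_I \leq 2^{-p}/2 \leq L(W)/2$. We sum \eqref{eq:conditional} with the weights $w_I$ to obtain
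\begin{align*}
L(WG) \geq \frac{\eta}{4} L(W) > 0.
\end{align*}
Lemma~\ref{lem:amplify} now implies $\eta/4 \leq \exp(-p\rho^2/(64M))$, which contradicts \eqref{eq:p}.
\end{proof}

In Example~\ref{ex:square}, the choices $M = 2$ and $\rho = 1/20$ suffice to separate every point of $P$. More generally, if we measure violation against the width of $P$, no restriction on the depth of the cuts is needed. Let $\operatorname{width}(a) = \max_P a^\tp x - \min_P a^\tp x$.

\begin{corollary}\label{cor:additive}
Let $t \geq 0$, and let $\delta \in (0,1)$ and $\xhat \in P$ be rational. In time $m^{O((t+1) \delta^{-2} \log m)}$ times a polynomial in the input length, we can either find an inequality that is valid for $P \setminus C$ and violated by $\xhat$, or conclude that
\begin{align*}
a^\tp \xhat \geq a_0 - \delta \operatorname{width}(a)
\end{align*}
whenever $a^\tp x \geq a_0$ is valid for $P' \setminus C'$ for some polytope $P' \supseteq P$ defined by $n + 1 + t$ inequalities.
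\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:scheme} for $M = 1, \ldots, \lceil 1/\delta \rceil$, with $\rho = \min\{\delta M/2, 1/2\}$. In each case, $M\rho^{-2} = O(\delta^{-2})$. Suppose no inequality is found. Let $w = \operatorname{width}(a)$ and $h = a_0 - \min_P a^\tp x$. If $h \leq \delta w$, there is nothing to prove. Otherwise, let $\sigma(x) = (a^\tp x - \min_{y \in P} a^\tp y)/h$, so that $\max_P \sigma = w/h$.

If $h \leq w$, take $M = \lceil w/h \rceil \leq 2w/h$. The violation at $\xhat$ is at most $\rho h \leq \delta w$. If $h > w$, take $M = 1$. Then $w/h \geq \sigma(\xhat) \geq 1/2$, so the violation is at most $\delta h/2 \leq \delta w$.
\end{proof}

\begin{remark}\label{rem:optimization}
The inequalities returned in this section can be chosen with encoding length bounded independently of $\xhat$. In Theorem~\ref{thm:scheme}, it suffices to use a basic Farkas combination. Lemma~\ref{lem:ellipsoid} then turns separation into optimization, with running times of the same form. Given $c$ and $\zeta$, we either prove that $c^\tp x > \zeta$ on $P \setminus C$, or find a point of $P$ with $c^\tp x \leq \zeta$ that satisfies all of the cuts simultaneously, up to the stated error.
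\end{remark}

\begin{remark}
Corollary~\ref{cor:additive} does not come from approximating $\conv(P \setminus C)$ itself. The same guarantee against all valid inequalities would include the inequality $0 \geq 1$, whose width is zero. It would therefore solve the containment problem for $P$ and $C$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We show that the loss of a factor in Theorem~\ref{thm:factor} and the restriction on $\max_P \sigma$ in Theorem~\ref{thm:scheme} cannot be removed. The bounds count only oracle calls, and they apply to randomized algorithms. We say that an algorithm {\em separates at level $(\kappa, M)$} if the following holds on every instance with probability at least $2/3$. It returns an inequality only if that inequality is valid for $P \setminus C$ and violated by $\xhat$. Furthermore, it does return one if some standard intersection cut $\sigma(x) \geq 1$ for $C'$ satisfies $\sigma(\xhat) \leq 1/\kappa$ and $\max_P \sigma \leq M$.

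\begin{theorem}\label{thm:lower}
Let $n$ be a sufficiently large power of two. The following hold even for instances with $m = 2n + 1$, $C' = C$, $\cl(C)$ polyhedral, and input length polynomial in $n$.
\begin{enumerate}
\item[(i)] If $M \leq n^{1/5}$ is a power of two, separating at level $(4, M)$ requires at least $n^{M/2 - 1}/6$ oracle calls.
\item[(ii)] If $\kappa \leq n/32$ is a power of two, separating at level $(\kappa, +\infty)$ requires at least $\exp\big(\frac{1}{12}\sqrt{n/\kappa}\big)/(6n)$ oracle calls.
\end{enumerate}
\end{theorem}

Both parts follow from one construction.
\begin{lemma}\label{lem:hidden}
Let $k$, $q$, and $h$ be positive integers such that $k$ and $q$ divide $n$ and $\ell = 8qh \leq n$. If an algorithm separates at level $(q/k, k)$ with at most $T$ oracle calls, then
\begin{align}
T \big( e^{-h} + n (\ell/n)^k \big) \geq 1/3. \label{eq:lower}
\end{align}
\end{lemma}
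\begin{proof}
Let $P = \{x \in [0,1]^n \colon \sum_i x_i \leq k\}$ and $\xhat = (k/n, \ldots, k/n)$. We omit the scaling of Assumption~\ref{ass:p}, which does not change the cuts. Write $x(Y) = \sum_{i \in Y} x_i$. Let $C_0$ be defined by
\begin{subequations}
\begin{alignat}{2}
x_i &< 1 + \frac{1}{2qk} \qquad && i = 1, \ldots, n \label{eq:box} \\
x(Y) &< \ell - 4h && \forall Y \subseteq \{1, \ldots, n\} \colon |Y| = \ell. \label{eq:core}
\end{alignat}
\end{subequations}
We define two random modifications of $C_0$. For each set, the oracle returns the first violated inequality in a fixed ordering of the homogenized closed constraints. Nonnegativity of the homogenizing coordinate comes first, and any added constraints come last.

For the first modification, choose a set $S$ of $n/q$ indices uniformly at random. Obtain $C_S$ from $C_0$ by deleting each inequality \eqref{eq:core} with $|Y \cap S| \leq 4h$. Consider the basis whose cone is defined by $x_i \geq 0$ for $i \in S$ and $x_i \leq 1$ for $i \notin S$. Its apex is the indicator vector of the complement of $S$, which lies in $C_S$. The rays $-\mathbf{e}_i$, $i \notin S$, are recession directions of $C_S$. For $i \in S$, we have $\xbasis + \mathbf{e}_i \in \cl(C_S)$, so $\beta_i \geq 1$. The standard intersection cut therefore satisfies $\sigma(x) \leq x(S)$ on $P$. Hence $\max_P \sigma \leq k$ and $\sigma(\xhat) \leq k/q$, and the algorithm must return an inequality for $C_S$.

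For the second modification, choose a partition $Z = (Z_1, \ldots, Z_{n/k})$ of the indices into sets of size $k$ uniformly at random. Obtain $C_Z$ from $C_0$ by adding the inequalities $x(Z_j) < k$. The indicator vectors of the sets $Z_j$ lie in $P \setminus C_Z$, and their average is $\xhat$. Thus, the algorithm must not return an inequality for $C_Z$.

Fix a query. Its answers for $C_0$ and $C_S$ differ only if the inequality returned for $C_0$ has been deleted. For a fixed $Y$, the variable $|Y \cap S|$ is hypergeometric with mean $8h$. By the Chernoff bound, which holds for sampling without replacement \cite{hoeffding1963}, it is at most $4h$ with probability at most $e^{-h}$.

The answers for $C_0$ and $C_Z$ differ only if the query is a positive multiple of $(y,1)$, where $y \in \cl(C_0)$ and $y(Z_j) > k$ for some $j$. Indeed, all three sets have the same recession cone $-\R^n_+$. Call an index $i$ {\em high} if $y_i > 1 - 1/(2q)$. Since $\ell - 4h = \ell(1 - 1/(2q))$, the constraints \eqref{eq:core} imply that fewer than $\ell$ indices are high. By \eqref{eq:box}, $y(Z_j) > k$ implies that every index of $Z_j$ is high. The answers therefore differ with probability at most $n(\ell/n)^k$.

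Fix the random choices of the algorithm, and consider its run on $C_0$. Its runs on $C_S$ and $C_Z$ are identical to this run unless one of at most $T$ answers changes. Let $\pi$ be the probability that the algorithm returns an inequality for $C_0$. Then $\pi \geq 2/3 - Te^{-h}$ and $\pi \leq 1/3 + Tn(\ell/n)^k$, which gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), let $k = M$, $q = 4M$, and $h = \lceil M \ln n \rceil$. Then $\ell \leq 64 n^{2/5} \ln n \leq \sqrt{n}$ for large $n$. The expression in parentheses in \eqref{eq:lower} is at most $2n^{1 - M/2}$.

For (ii), let $k$ be the largest power of two with $32\kappa k^2 \leq n$, so that $k \geq \frac{1}{12}\sqrt{n/\kappa}$. Let $q = \kappa k$ and $h = k$. Then $\ell \leq n/4$, and the expression in parentheses is at most $2ne^{-k}$.
\end{proof}

By (ii), an algorithm that makes polynomially many calls must have $\kappa = \Omega(n/\log^2 n)$. Any constant factor requires $2^{\Omega(\sqrt{n})}$ calls. By (i), the linear dependence on $M$ in the exponent of Theorem~\ref{thm:scheme} is necessary. The cut in (i) is violated by at least $3/4$ and has width at most $M$. Thus, the guarantee of Corollary~\ref{cor:additive} requires $n^{\Omega(1/\delta)}$ calls for small fixed $\delta$.

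\section{Discussion and future work}

Our results distinguish two ways of using the bases of $P$. For a fixed objective, the best single cut can be matched in polynomial time. Separating over all cuts at once is harder. It can be done approximately in quasi-polynomial time, but it cannot be done exactly with a subpolynomial exponent in the oracle model: Theorem~\ref{thm:lower}(ii) already requires $2^{\Omega(\sqrt{n})}$ calls for a constant factor.

Two gaps remain. For fixed $t$ and $\rho$, the exponent in Theorem~\ref{thm:scheme} is $O(M \log m)$, while the lower bound is $\Omega(M)$. The factor $\log m$ comes from the polynomial loss in Proposition~\ref{prop:search}, and we do not know whether it is needed. Likewise, the correct dependence on $\delta$ in the exponent of Corollary~\ref{cor:additive} lies between $1/\delta$ and $1/\delta^2$. The lower bounds also leave open better algorithms for explicit sets, such as those defined by one convex quadratic inequality.

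Our guarantee concerns one round of cuts, and the exponent grows with the number of disjunctive terms. It therefore gives no useful bound for the multi-term disjunction of \cite[Section~4]{towle2019} when the number of terms is proportional to $n$. Finally, our algorithms rely on nested ellipsoid methods and are not intended for direct use. The system \eqref{eq:cgp} with $d = 0$ and $e = 1$, however, is a single convex program with $O(mn)$ variables. For a chosen point of $C$, it covers the standard intersection cut of every simplicial cone that contains $P$ and has that point as its apex. It would be interesting to test this program computationally, with the point updated from the dual solution as in Proposition~\ref{prop:search}.

\end{document}
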